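# Mixup and the Laplace Mechanism Beyond Case Analysis: A Short Privacy Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Devadas analyzed the Differential Privacy (DP) obtained by mixing two samples with a uniformly random weight and adding Laplace noise. We give a short proof of their main privacy theorem, in corrected and strengthened form. Jensen's inequality bounds the likelihood ratio by a convex function of the samples, which only needs checking at the vertices of a cube. The same computation gives both the exact pure DP loss and an approximate DP bound. Some correction is unavoidable: we show by counterexample that the printed statement fails in its subsampling factor, in one denominator and, for two-sample datasets, at failure probabilities near 1.

## 1 Introduction

Differential privacy limits how much a single record can influence the output distribution of an algorithm. We write $\mathcal D\sim\mathcal D'$ when one dataset is obtained from the other by replacing a record.

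**Definition 1 (Pure and Approximate DP [DMNS06, DKM⁺06]).** *For $\epsilon,\delta\ge0$, an algorithm $A$ is $(\epsilon,\delta)$-DP if*
$$\Pr[A(\mathcal D)\in S]\le e^{\epsilon}\Pr[A(\mathcal D')\in S]+\delta \tag{1}$$
*for all $\mathcal D\sim\mathcal D'$ and all measurable $S$. The guarantee is pure when $\delta=0$.*

**Definition 2 (Ex-post Loss [LNR⁺17]).** *If $A(\mathcal D)$ has density $p_{\mathcal D}$, the loss at an output $o$ is $\epsilon(o)=\sup_{\mathcal D\sim\mathcal D'}\log\big(p_{\mathcal D}(o)/p_{\mathcal D'}(o)\big)$.*

**Mixup with Noise:** *Mixup* [ZCDLP18] replaces training samples by random convex combinations of them. Xiao and Devadas [XD21] study one step of private gradient descent that mixes two of $n$ samples from $[0,\mathcal B]$ and adds Laplace noise of scale $1/\beta$. Put $\tau=\beta\mathcal B$ and
$$\kappa(t)=\int_0^1e^{\lambda t}\,d\lambda=\frac{e^t-1}{t},\qquad \delta_0=\frac{1-e^{-\tau}}{2\tau},\qquad \psi=\frac{\mathcal B(\delta-\delta_0)}{1-e^{-\tau/2}}.$$
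The function $\kappa$ is increasing, with $\kappa(0)=1$. Also put
$$R_1=\frac{2e^{\tau-\beta\psi}-e^{\tau-2\beta\psi}-1}{\tau},\qquad R_2=(2\delta\mathcal B-1)e^{\beta/(2\delta)}. \tag{2}$$
Their main privacy result [XD21, Theorem 1] asserts a worst-case loss and, for $\delta>\delta_0$, an $(\epsilon,\delta)$-DP guarantee:
$$\sup_o\epsilon(o)=\frac2n\log\kappa(\tau),\qquad \epsilon=\frac2n\log\max\{\beta R_1,R_2\}. \tag{3}$$

**Necessary Corrections:** Statement (3) is false as printed, so we cannot prove it literally. We make three changes, each supported by a counterexample in Appendix A.

1. Subsampling turns a two-sample bound $\log R$ into $\log(1+\frac2n(R-1))$, not $\frac2n\log R$. The two agree for $n=2$.
2. The entry $\beta R_1$ should be $R_1$. That is, its denominator should be $\tau$ rather than $\mathcal B$.
3. For $n=2$ only, we claim the approximate formula just for $\delta\le1/2$. It can fail at $\delta=0.95$, and we do not determine the exact threshold. Our own bound in Theorem 1 needs no such restriction.

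### 1.1 A High-level Picture of the Proof and Contribution

The only earlier proof we know is the one in [XD21]. It computes the three-piece density of a uniform variable plus Laplace noise. It then maximizes ratios of such densities, with cases for the order of three samples and for the position of the output. Approximate DP takes a second round of cases and a quantile estimate.

We instead give the two adjacent datasets *independent* mixing weights. If $X$ and $Y$ are the resulting mixed samples, the likelihood ratio at every output is at most $\mathbb E e^{\beta|X-Y|}$. This quantity does not involve the output, and it is convex in the samples, so both kinds of cases disappear. For approximate DP we run the same computation with weights in $[0,1-\delta]$ and charge the remaining weights to the failure probability.

**Contributions and Organization:** Section 2 contains the self-contained proof of the main theorem and shows that it implies the corrected form of (3). Section 3 treats the companion theorem on update mixing, and Section 4 discusses related work. The counterexamples, the comparison with (3) for $\delta>1/2$, and the proof for update mixing are in the appendices.

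## 2 Mixup with Laplace Noise: Sample Mixing

We use the model of [XD21, Section 2]: the problem is one-dimensional, the step size is 1, and the mixed gradient is uniform between the two selected samples. Up to a known shift and a sign, one step is then the following mechanism. Given $\mathcal D=(s_1,\dots,s_n)\in[0,\mathcal B]^n$ with $n\ge2$, choose distinct indices $i,j$ uniformly and release
$$A(\mathcal D)=\lambda s_i+(1-\lambda)s_j+\Delta.$$
Here $\lambda\sim U[0,1]$, the noise $\Delta$ has density $\ell(z)=\frac\beta2e^{-\beta|z|}$, and the pair, weight and noise are independent. Let $P_{a,c}=P_{c,a}$ be the output distribution when the selected samples are $a$ and $c$. The triangle inequality gives
$$\ell(o-x)\le e^{\beta|x-y|}\,\ell(o-y). \tag{4}$$

**Example 1:** Take $\mathcal D=(\mathcal B,0,\dots,0)$, $\mathcal D'=(0,\dots,0)$ and $o\ge\mathcal B$. The first record is selected with probability $2/n$, and $\ell(o-\lambda\mathcal B)=e^{\lambda\tau}\ell(o)$. Hence $p_{\mathcal D}(o)/p_{\mathcal D'}(o)=1+\frac2n(\kappa(\tau)-1)$.

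The main theorem says that this example is the worst case, and that allowing failures replaces $\tau$ by $(1-\delta)\tau$.

**Theorem 1.** *For every $\delta\in[0,1)$, the mechanism $A$ is $(\epsilon_\delta,2\delta/n)$-DP, where*
$$\epsilon_\delta=\log\Big(1+\frac2n\big(\kappa((1-\delta)\tau)-1\big)\Big). \tag{5}$$
*Moreover, $\sup_o\epsilon(o)=\epsilon_0$.*

*Proof.* Put $r=1-\delta$ and $K=\kappa(r\tau)\ge1$. Fix $a,b,c\in[0,\mathcal B]$. Let $\lambda,\mu$ be independent and uniform on $[0,r]$, and set
$$X=c+\lambda(a-c),\qquad Y=c+\mu(b-c).$$
By Jensen's inequality $1/\mathbb EZ\le\mathbb E[1/Z]$, independence and (4), the densities of $X+\Delta$ and $Y+\Delta$ satisfy
$$\frac{\mathbb E\,\ell(o-X)}{\mathbb E\,\ell(o-Y)}\le\mathbb E\,\frac{\ell(o-X)}{\ell(o-Y)}\le\mathbb E\,e^{\beta|X-Y|}. \tag{6}$$
The right side is convex in $(a,b,c)$, so it is largest at a vertex of $[0,\mathcal B]^3$. At a vertex, $|X-Y|/\mathcal B$ is one of the variables $0$, $\lambda$, $\mu$, $|\lambda-\mu|$. Each is stochastically dominated by $\lambda$, since
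$$\Pr[|\lambda-\mu|>t]=(1-t/r)^2\le1-t/r=\Pr[\lambda>t]\qquad(0\le t\le r).$$
Thus (6) is at most $\mathbb Ee^{\tau\lambda}=K$.

Now $X+\Delta$ and $Y+\Delta$ are distributed as the outputs on $(a,c)$ and $(b,c)$, conditioned on the weight being at most $r$. That event has probability $r$, so for every $S$,
$$P_{a,c}(S)\le r\Pr[X+\Delta\in S]+\delta\le Kr\Pr[Y+\Delta\in S]+\delta\le KP_{b,c}(S)+\delta. \tag{7}$$
This is the DP claim for $n=2$.

For $n\ge3$ we add the standard subsampling argument (cf. [BBG18, Theorem 9]). Let $\mathcal D,\mathcal D'$ differ in the first record. Let $u,u'$ be their probabilities of outputting a point of $S$ given that this record is selected, and let $v$ be their common probability given that it is not. Apply (7) with $(a,b,c)=(s_1,s_1',s_j)$ and with $(a,b,c)=(s_1,s_i,s_j)$. Averaging over distinct $i,j\ge2$ gives $u\le K\min\{u',v\}+\delta$. Since $\Pr[A(\mathcal D')\in S]$ is a weighted average of $u'$ and $v$,
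$$u-u'\le(K-1)\min\{u',v\}+\delta\le(K-1)\Pr[A(\mathcal D')\in S]+\delta.$$
Substituting this into $\Pr[A(\mathcal D)\in S]=\Pr[A(\mathcal D')\in S]+\frac2n(u-u')$ proves $(\epsilon_\delta,2\delta/n)$-DP.

Finally, the output densities are continuous, so the case $\delta=0$ gives $\epsilon(o)\le\epsilon_0$ for all $o$. Example 1 attains equality. ∎

We next check that the shorter formula (5) loses nothing against (2).

**Corollary 1.** *Let $\delta_0<\delta\le1/2$ and $R=\max\{R_1,R_2\}$. Then $\kappa((1-\delta)\tau)\le R_1$, and hence $A$ is $(\epsilon,\delta)$-DP with*
$$\epsilon=\log\Big(1+\frac2n(R-1)\Big). \tag{8}$$

*Proof.* Write $K=\kappa((1-\delta)\tau)$. We have $0<\beta\psi\le\delta\tau$, because the second inequality rearranges to $\delta\tau\le\sinh(\tau/2)$. As $2e^{-t}-e^{-2t}$ decreases on $t\ge0$,
$$R_1\ge\frac{2e^{(1-\delta)\tau}-e^{(1-2\delta)\tau}-1}{\tau}=2(1-\delta)K-(1-2\delta)\,\kappa((1-2\delta)\tau). \tag{9}$$
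The right side is at least $K$, since $1-2\delta\ge0$ and $\kappa((1-2\delta)\tau)\le K$. ∎

In this range Theorem 1 is therefore stronger than the corrected (3). It dispenses with $R_2$, lowers the failure probability to $2\delta/n$, and also covers $\delta\le\delta_0$. For $n\ge3$, guarantee (8) extends to all $\delta>1/2$ for which it defines a nonnegative $\epsilon$ (Appendix B).

Two generalizations follow from the same proof.

**Other Mixing Weights:** Suppose the weight has any distribution on $[0,1]$ symmetric about $1/2$, such as the Beta$(\alpha,\alpha)$ distribution of [ZCDLP18]. The convex function $m\mapsto\mathbb Ee^{\tau|\lambda-m|}$ equals $\mathbb Ee^{\tau\lambda}$ at $m=0$ and at $m=1$. Hence $\mathbb Ee^{\tau|\lambda-\mu|}\le\mathbb Ee^{\tau\lambda}$, and the exact worst-case loss is $\log(1+\frac2n(\mathbb Ee^{\tau\lambda}-1))$.

**Higher Dimensions:** Suppose samples lie in $[0,\mathcal B]^d$, all coordinates share one uniform weight, and each receives independent noise. Hölder's inequality gives
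$$\mathbb Ee^{\beta\|X-Y\|_1}\le\prod_{k=1}^d\big(\mathbb Ee^{d\beta|X_k-Y_k|}\big)^{1/d}\le\kappa(rd\tau).$$
Theorem 1 thus holds with $d\tau$ in place of $\tau$. Equality follows by using Example 1 in every coordinate.

## 3 Mixup with Laplace Noise: Update Mixing

The second model of [XD21] mixes two previously released updates at distance $\omega>0$. After a translation, the output on the actual dataset is $V+\Delta$ with $V\sim U[0,\omega]$. On an adjacent dataset it is $t+V+\Delta$ for some $|t|\le\mathcal B$. Let $h$ be the density of $V+\Delta$. Discarding a $\delta$ fraction of the weights works here too.

**Theorem 2.** *For all $o$ and all $|t|\le\mathcal B$,*
$$\Big|\log\frac{h(o)}{h(o-t)}\Big|\le\max_{t'=\pm\mathcal B}\Big|\log\frac{h(o)}{h(o-t')}\Big|\le\beta\mathcal B.$$
*For every $\delta\in[0,1]$, update mixing is $(\beta\max\{\mathcal B-\delta\omega,0\},\delta)$-DP.*

Appendix C proves this and checks that it implies [XD21, Theorem 3], whose bounds need no correction.

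## 4 Other Related Works and Conclusion

The two mechanisms, the constant $\kappa(\tau)$ and the extremal two-sample configuration are due to [XD21]. The subsampling step is known: Balle, Barthe and Gaboardi [BBG18] prove it for general mechanisms and trace it to lecture notes of Ullman. Charging a data-independent bad event to $\delta$ is also a standard device. Our contribution is to combine (6) with convexity in the samples, in a form that survives truncation of the weight.

Mixing with fixed equal weights was analyzed by Lee et al. [LKL⁺19] for Gaussian noise and by Borgnia et al. [BGC⁺21] for Laplace noise. The latter proof also uses (4) and an exchange of records. Applying (4) to each fixed weight separately gives only the two-sample ratio $e^\tau$ here, whereas (6) reaches the exact value $(e^\tau-1)/\tau$. Xiao, Wan and Devadas [XWD22] later developed update mixing for deep learning.

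Both privacy guarantees for sample mixing thus come from a single exponential moment. We have not addressed the expected-loss and convergence theorems of [XD21].

## A Counterexamples to the Printed Statement

Fix $\delta\in(0,1)$ and let $\tau\to\infty$. Then $\delta>\delta_0$ eventually, and $\beta\psi=\delta\tau-\frac12+o(1)$. Hence
$$R_1=(2\sqrt e+o(1))\,\frac{e^{(1-\delta)\tau}}{\tau}. \tag{10}$$
For the datasets of Example 1 and $S_t=(t\mathcal B,\infty)$ with fixed $0<t<1$,
$$\Pr[A(\mathcal D)\in S_t]\to\frac2n(1-t),\qquad \Pr[A(\mathcal D')\in S_t]=\frac12e^{-t\tau}.$$

**The Subsampling Factor:** For $n\ge3$, strict concavity of the logarithm gives $\epsilon_0>\frac2n\log\kappa(\tau)$. So Example 1 contradicts the first claim of (3) for every $\tau$. For the second claim, take $n=3$, $\beta=1$ and $\delta=1/10$. Then (3) gives $e^\epsilon=e^{3\tau/5+o(\tau)}$, and (1) on $S_{3/4}$ would imply $1/6\le1/10$.

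**The Denominator:** Take $n=2$, $\delta=1/2$, $\beta=e^{-\tau/4}$ and $\mathcal B=\tau e^{\tau/4}$. Both $\beta R_1$ and $R_2$ are $e^{\tau/4+o(\tau)}$. Then (1) on $S_{1/3}$ would imply $2/3\le1/2$.

**Large Failure Probability:** Take $n=2$, $\beta=1$ and $\delta=19/20$. Since $R_2=O(\tau)$, both (3) and (8) give $e^\epsilon=R_1$ for large $\tau$. Let
$$c=\tau-20,\qquad \mathcal D=(0,c),\qquad \mathcal D'=(\tau,c),\qquad S=(-\infty,\delta c+1].$$
Given $\Delta$, the probability that $A(\mathcal D)\in S$ is $(\delta c+1-\Delta)/c$, clipped to $[0,1]$. Clipping changes its mean by an exponentially small amount, so $\Pr[A(\mathcal D)\in S]=\delta+(1+o(1))/\tau$. On the other hand,
$$\Pr[A(\mathcal D')\in S]=\frac12e^{\delta c+1-c}\cdot\frac{1-e^{-20}}{20}\le\frac{e^{2-\tau/20}}{40}.$$
By (10), inequality (1) would imply $1\le e^{5/2}/20$. This is false, since $e^{5/2}<13$.

## B Guarantee (8) for $n\ge3$ and $\delta>1/2$

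Assume $R\ge1$, so that $\epsilon\ge0$ in (8). A given record is selected with probability $2/n$, so $A$ is $(0,2/n)$-DP. This leaves only $n=3$ and $1/2<\delta<2/3$.

Suppose $\tau\le4$. The minimum of two Laplace densities with centers at most $\lambda\mathcal B$ apart has integral at least $e^{-\lambda\tau/2}$. The outputs on adjacent datasets therefore have total variation distance at most
$$\tfrac23\big(1-\mathbb Ee^{-\lambda\tau/2}\big)\le\tfrac23(1-e^{-1})<\tfrac12,$$
and $A$ is $(0,\delta)$-DP.

Suppose $\tau>4$. Then $\delta\tau\le\sinh(\tau/2)$, so (9) still holds. The function $e^{-t/2}\kappa(t)=\sinh(t/2)/(t/2)$ increases on $t\ge0$, and $e^{\delta\tau/4}\ge e^{1/2}\ge3/2$. Hence
$$R_1\ge\tfrac23\kappa((1-\delta)\tau)\ge\tfrac23e^{\delta\tau/4}\kappa\big((1-\tfrac32\delta)\tau\big)\ge\kappa\big((1-\tfrac32\delta)\tau\big).$$
Theorem 1 with parameter $3\delta/2$ now gives (8). ∎

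## C Proof of Theorem 2

A convolution of log-concave densities is log-concave [Pré73]. So $g(t)=\log h(o)-\log h(o-t)$ is convex, with $g(0)=0$. Let $M=\max\{|g(\mathcal B)|,|g(-\mathcal B)|\}$. For $|t|\le\mathcal B$, convexity gives $g(t)\le M$ and $g(t)\ge-g(-t)\ge-M$. Averaging (4) over $V$ gives $M\le\beta\mathcal B$.

For approximate DP, we may assume $t\ge0$ by reflection. Put $m=\min\{t,\delta\omega\}$. Discard the event $V<m$, and shift the remaining centers by $t-m$ using (4):
$$\begin{aligned}
\Pr[V+\Delta\in S]&\le\delta+\frac1\omega\int_m^\omega\Pr[v+\Delta\in S]\,dv\\
&\le\delta+\frac{e^{\beta(t-m)}}\omega\int_t^{t+\omega-m}\Pr[v+\Delta\in S]\,dv\\
&\le\delta+e^{\beta(t-m)}\Pr[t+V+\Delta\in S].
\end{aligned}$$
Since $t-m\le\max\{\mathcal B-\delta\omega,0\}$, the theorem follows. ∎

For comparison, let $\tau'=\beta\omega$. The approximate bound of [XD21, Theorem 3] is
$$e^\epsilon=\frac{2\max\{e^{\beta\mathcal B-z},1\}}{1-e^{-\tau'}},\qquad z=\delta\tau'+\frac{\delta\tau'}{e^{\tau'}-1}-\frac12.$$
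Because $z\le\delta\tau'+\frac12$ and $2>\sqrt e$, this is at least our bound $\max\{e^{\beta\mathcal B-\delta\tau'},1\}$.
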